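\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\clip}{clip}

\title{Sharp limits on estimating the signed $p$-Wasserstein\\
discrepancy ($p>1$) from noisy images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signed $p$-Wasserstein discrepancy has been proposed as a noise-robust way to compare images. For each fixed $p>1$, we determine how accurately any method can recover it. Consider two images of unit mass and $\ell_1$ norm at most $2$ on the periodic $n\times n$ grid. Each has at most $k$ negative pixels and is observed in Gaussian pixel noise of known standard deviation $\sigma$. We prove that the minimax error is of order
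\[
\min\Big\{1,\ \sigma n+\frac{\sigma k}{\sqrt{\log(e+k/n)}}\Big\}^{1/p}
\]
for all $n\ge2$, $k$ and $\sigma$, and that one estimator attains it without knowing $k$. Uniformly consistent estimation is therefore possible for non-negative images exactly when $\sigma=o(1/n)$. For signed images the condition becomes $\sigma=o(\sqrt{\log n}/n^2)$, far below the noise levels tolerated by the Euclidean and 1-Wasserstein distances. We also find the minimax error for the $p$-th power of the discrepancy, which has different logarithmic factors. Finally, when $n^2\sigma\le1$, evaluating the discrepancy directly on the noisy images has worst-case error of order $(n^2\sigma)^{1/p}$.
\end{abstract}

\section{Introduction}

Optimal transport compares two images by the effort needed to rearrange one into the other. This is attractive in modalities such as cryo-electron microscopy, where geometry matters and noise is strong. Such images have negative pixels, because of the noise and often also in the clean signal. \citet{LMM} therefore study the signed discrepancy $W_p^\pm$ of \citet{Mainini} on an $n\times n$ grid with Gaussian noise of level $\sigma$. For integers $p>1$, they prove that two noisy copies of one non-negative image have expected discrepancy $O((n\sigma)^{1/p})$. For two different images their bound is one-sided and does not reduce to the clean discrepancy as $\sigma\to0$. They ask for sharp bounds on the difference between the noisy and the clean discrepancy.

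We ask how far such guarantees can be improved when arbitrary denoising and debiasing are allowed. The answer depends on the number of negative pixels in the clean images.

\paragraph{Related work.}
Minimax estimation of Wasserstein distances has mostly been studied for random samples from probability measures \citep{Liang,NWR,KW}, where signs play no role. From that literature we borrow the use of semiconcave dual potentials \citep{Chizat,MNW} and a two-point lower bound that moves mass across a gap; see, e.g., \citet{NWB}. Recent work on noisy images also treats scale-space metrics \citep{Leeb} and a wavelet earth mover's seminorm \citep{MMSH}.

The closest statistical results concern the $\ell_1$ norm of a Gaussian mean. \citet{LNS} and \citet{CL} estimate a smooth surrogate without bias and prove lower bounds by matching moments. We follow this scheme. \citet{CCT} show that the $\ell_1$ norm of a $k$-sparse vector in $\R^{n^2}$ has minimax error of order $\sigma k/\sqrt{\log(e+k/n)}$ for $k\ge n$. The same expression appears in our rate. Our images, however, may have arbitrarily many positive pixels, and for the transport cost this changes the rate by as much as a factor $\log n$. One-sided nuisance parameters are treated, for a different functional, by \citet{CDRV}.

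\paragraph{Our contribution.}
We work with $p>1$, known $\sigma$, and unit-mass images of $\ell_1$ norm at most $2$. Theorem~\ref{thm:main} gives the minimax error for $W_p^\pm$ up to constants depending only on $p$. When $n\sigma\to0$, the error $O((n\sigma)^{1/p})$ is attainable if and only if the number of negative pixels allowed is $O(n)$. Theorem~\ref{thm:cost} gives the minimax error for the cost $(W_p^\pm)^p$ under any upper bound on that cost. Both lower bounds hold even if one image is known and non-negative. Theorem~\ref{thm:plugin} answers the question of Lager et al.\ in the worst case: for large $n$ and $n^2\sigma\le1$, the largest absolute bias of the noisy discrepancy is of order $(n^2\sigma)^{1/p}$.

\section{Signed transport and noisy observations}

\paragraph{The signed discrepancy.}
Fix a real number $p>1$. We write $\lesssim$, $\gtrsim$ and $\asymp$ for inequalities up to positive constants depending only on $p$. Let $n\ge2$ and let $G=(\frac1n\mathbb Z/\mathbb Z)^2$, with the Euclidean torus distance $\dist\le1$. An image is a function $\mu:G\to\R$, and its mass is $\sum_x\mu(x)$. Inner products and the norms $\|\cdot\|_1,\|\cdot\|_2$ use counting measure. We denote by $\omega_A$ the uniform probability measure on $A\subset G$, and set $t_\pm=\max(\pm t,0)$.

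For non-negative images $S,T$ of equal mass, $W_p^p(S,T)$ is the minimum of $\sum_{x,y}\dist(x,y)^p\pi(x,y)$ over their couplings $\pi$. For signed images of equal mass, put
\[
\beta=\mu_-+\nu_-,\qquad S=\mu_++\nu_-=\mu+\beta,\qquad T=\nu_++\mu_-=\nu+\beta .
\]
The \emph{discrepancy} is $W_p^\pm(\mu,\nu)=W_p(S,T)$, and the \emph{cost} is $V(\mu,\nu)=W_p^p(S,T)$. Leaving the common mass of $S$ and $T$ in place gives
\begin{equation}\label{eq:trivial}
V(\mu,\nu)\le\tfrac12\|\mu-\nu\|_1 .
\end{equation}
For an integer $0\le k\le n^2$, let
\[
\I_k=\Big\{\mu:\ \sum_x\mu(x)=1,\quad \|\mu\|_1\le2,\quad \#\{x:\mu(x)<0\}\le k\Big\}.
\]
In particular, $\I_0$ is the set of probability measures on $G$.

\paragraph{The noise.}
We observe $Y=\mu+\zeta$ and $Y'=\nu+\zeta'$, where all entries of $\zeta,\zeta'$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$ is known. An estimator is any measurable function of $(Y,Y')$.

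Lager et al.\ use the zero-sum noise $\varepsilon=\zeta-\bar\zeta$, $\varepsilon'=\zeta'-\bar\zeta'$, where the bar denotes the average over pixels. Their variance parameter is our $(1-n^{-2})\sigma^2$. We write $\mu_\varepsilon=\mu+\varepsilon$ and $\nu_\varepsilon=\nu+\varepsilon'$. On unit-mass images the two models have the same minimax errors. Indeed, $\mu_\varepsilon=Y-\bar Y+n^{-2}$. Conversely, $\bar\zeta$ is independent of $\varepsilon$ and can be simulated, and averaging an estimator over the simulation does not increase its expected error.

\paragraph{A dual bound on the cost.}
Let $\alpha=\min(p,2)$ and $|v|=\dist(v,0)$. Let $\mathcal F$ be the set of $f:G\to[-1,1]$ such that, for all $x,v\in G$,
\[
|f(x+v)-f(x)|\le p|v|,\qquad f(x+v)+f(x-v)-2f(x)\le p^22^p|v|^\alpha .
\]
Set $\|\xi\|_*=\max_{f\in\mathcal F}|\langle f,\xi\rangle|$, so that $\|\xi\|_*\le\|\xi\|_1$. For arbitrary images $\mu,\nu,b$, consider the linear program
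\[
\D(\mu,\nu,b)=\max\big\{\langle\phi,\mu+b\rangle+\langle\psi,\nu+b\rangle:\ \phi,\psi\in\mathcal F,\ \ \phi(x)+\psi(y)\le\dist(x,y)^p\ \ \forall x,y\big\}.
\]
It lets us treat $\beta$ as a separate unknown.

\begin{prop}\label{prop:dual}
The following statements hold.
\begin{enumerate}
\item[(i)] If $\mu+b$ and $\nu+b$ are non-negative with equal mass, then $\D(\mu,\nu,b)=W_p^p(\mu+b,\nu+b)$. In particular, $V(\mu,\nu)=\D(\mu,\nu,\beta)$.
\item[(ii)] The function $\D$ is convex, is non-increasing in each entry of $b$, and satisfies
\[
|\D(\mu,\nu,b)-\D(\mu',\nu',b')|\le\|\mu-\mu'\|_*+\|\nu-\nu'\|_*+2\|b-b'\|_* .
\]
\item[(iii)] If $\xi$ has independent centered entries, then $\E\|\xi\|_*^2\lesssim\sum_x\Var\xi(x)$.
\end{enumerate}
\end{prop}

\section{Theoretical contributions}

By Proposition~\ref{prop:dual}, if $\beta$ were known, the cost could be estimated with error $O(n\sigma)$. Any further difficulty comes from estimating negative parts. \emph{Complete proofs of all statements are in Appendix~\ref{app:proofs}.}

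\subsection{The impact of negative mass}

Negative mass is added to both $S$ and $T$, so it can split a long move into shorter ones. \citet[Section~4.4]{LMM} observed this effect experimentally. Here is a quantitative version.

\begin{prop}\label{prop:bridge}
There are $\eta\in(0,1)$ and $n_0$, depending only on $p$, with the following property. For $n\ge n_0$ there are disjoint sets $A,R\subset G$ with $|A|,|R|\ge\eta n^2$ and pixels $x_0,y_0\notin A$ such that, for all $\rho>0$ and $s\ge0$, the function
\[
F(b)=W_p^p\big(\rho\delta_{x_0}+s\omega_R+b\omega_A,\ \rho\delta_{y_0}+s\omega_R+b\omega_A\big),\qquad b\ge0,
\]
satisfies $F(0)\le\rho$, $F(\rho)\le F(0)-4\eta\rho$, and
\[
F(b_0)-F(b_1)\ge2\eta(b_1-b_0)\qquad\text{for }0\le b_0\le b_1\le\eta\rho .
\]
\end{prop}

In contrast, common mass that is a small multiple of $S+T$ causes only a small relative change. This will control the errors made at positive pixels.

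\begin{prop}\label{prop:relative}
If $S,T\ge0$ have equal mass and $t\ge0$, then
\[
W_p^p\big(S+t(S+T),\ T+t(S+T)\big)\ge(1-2pt^{1/p})\,W_p^p(S,T).
\]
\end{prop}

Noise creates negative mass wherever an image vanishes. This determines the error of the plug-in estimator $W_p^\pm(\mu_\varepsilon,\nu_\varepsilon)$.

\begin{thm}\label{thm:plugin}
For $p>1$, $n\ge2$, $\sigma>0$ and $0\le k\le n^2$,
\[
\min(1,n^2\sigma)^{1/p}\lesssim\sup_{\mu,\nu\in\I_k}\E\big|W_p^\pm(\mu_\varepsilon,\nu_\varepsilon)-W_p^\pm(\mu,\nu)\big|\lesssim(n^2\sigma)^{1/p}.
\]
Moreover, there is $C_1=C_1(p)$ such that, if $n\ge C_1$ and $n\sigma\le1/C_1$, then some $\mu,\nu\in\I_0$ satisfy
\[
W_p(\mu,\nu)-\E W_p^\pm(\mu_\varepsilon,\nu_\varepsilon)\gtrsim\min(1,n^2\sigma)^{1/p}.
\]
\end{thm}

\subsection{Minimax bound on the discrepancy}

We now allow all estimators. Define
\[
r_k=\sigma n+\frac{\sigma k}{\sqrt{\log(e+k/n)}} .
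\]

\begin{thm}\label{thm:main}
For $p>1$, $n\ge2$, $\sigma>0$ and $0\le k\le n^2$,
\[
\inf_{\widehat W}\ \sup_{\mu,\nu\in\I_k}\E\big|\widehat W-W_p^\pm(\mu,\nu)\big|\asymp\min(1,r_k)^{1/p}.
\]
One estimator, depending only on $p,n,\sigma$, attains the upper bound for every $k$. The lower bound remains valid when $\nu$ is a suitable fixed and known element of $\I_0$.
\end{thm}

\subsection{Minimax bound on the cost}

The lower bound above is a special case of a finer result that keeps track of the size of the cost. For $w>0$, define
\begin{equation}\label{eq:params}
\Lambda=\log\Big(e+\min\Big\{n,\frac{w}{n\sigma}\Big\}\Big),\quad
h=\frac{\sigma}{\sqrt\Lambda},\quad
M=\min(w,n^2h),\quad
\Psi=kh\log\Big(1+\frac{M}{kh}\Big),
\end{equation}
with $\Psi=0$ if $k=0$. Informally, $h$ is the resolution at which pixel values can be deconvolved, and $M$ is the amount of positive mass available to conceal negative pixels.

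\begin{thm}\label{thm:cost}
For $p>1$, $n\ge2$, $\sigma>0$, $0\le k\le n^2$ and $0<w\le2$,
\[
\inf_{\widehat V}\ \sup_{\substack{\mu,\nu\in\I_k\\ V(\mu,\nu)\le w}}\E\big|\widehat V-V(\mu,\nu)\big|\asymp\min(w,n\sigma)+\Psi .
\]
The lower bound remains valid when $\nu$ is a suitable fixed and known element of $\I_0$.
\end{thm}

By \eqref{eq:trivial}, the choice $w=2$ places no restriction on the pair.

\paragraph{Proof sketch for the lower bound.}
We fill the set $A$ of Proposition~\ref{prop:bridge} with independent pixel values from one of two laws. The laws have many moments in common, so the noisy images are hard to distinguish. Their negative masses differ, so the costs differ. Negative pixels are scarce, so we make each one as deep as possible. The next proposition shows that one negative value of depth about $uh$ can be concealed by $e^{O(u)}$ non-negative values. This produces the logarithm in $\Psi$.

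\begin{prop}\label{prop:moments}
For integers $1\le u\le L$ there is a finitely supported signed measure $\gamma$ on $[-300L,300L]$ such that:
\begin{enumerate}
\item[(a)] $\int t^j\diff\gamma=0$ for $j=0,\dots,2L$;
\item[(b)] the restriction of $\gamma$ to $(-\infty,0)$ is $\delta_{-6u}+\gamma'$, where $\int(1+|t|)\diff|\gamma'|\le1$;
\item[(c)] $\int(1+t^2)\diff|\gamma|\le e^{18u}-2$.
\end{enumerate}
\end{prop}

\subsection{An adaptive estimator}

We describe the estimator for $\sigma=1$. In general, divide the data by $\sigma$ and multiply the estimated cost by $\sigma$. The first ingredient estimates the negative part of a pixel, with no bias at zero and little bias at positive values.

\begin{prop}\label{prop:pixel}
Let $\lambda=(u,B)$ be a pair of integers with $u\ge1$ and either $B=0$ or $B\ge\sqrt u$. Set $a_\lambda=2\sqrt u$ if $B=0$, and $a_\lambda=4(u+1)/B$ otherwise. There is a Lipschitz function $g_\lambda$ such that, for $Z\sim\mathcal N(0,1)$ and all $t\in\R$,
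\begin{equation}\label{eq:pixelbias}
t_--2a_\lambda\one_{t<0}\ \le\ \E g_\lambda(t+Z)\ \le\ t_-+e^{-u}\min(t_+,a_\lambda).
\end{equation}
Moreover, $\Var g_\lambda(t+Z)\le e^{-u}+\one_{t<0}$ if $B=0$, and $\Var g_\lambda(t+Z)\lesssim e^{2B^2}$ otherwise.
\end{prop}

Let $u_0=\lceil p\log(4p)\rceil$ and $u_1=u_0+\lceil p\log(e+n^2)\rceil$. Let $\mathcal L$ consist of the pairs $\lambda$ in Proposition~\ref{prop:pixel} with $u_0\le u\le u_1$ and $B^2\le\log(e+n)$. Applying $g_\lambda$ pixel by pixel, set
\begin{align}
\widehat b_\lambda&=g_\lambda(Y)+g_\lambda(Y'),\qquad
U_\lambda(z)=z+\min\big\{4pe^{-u/p}z_+,\ 4n^2a_\lambda e^{-u}\big\},\nonumber\\
\widehat V_*&=\Big(\min_{\lambda\in\mathcal L}\Big\{U_\lambda\big(\D(Y,Y',\widehat b_\lambda)\big)+ne^{3B^2}\Big\}\Big)_+ .\label{eq:estimator}
\end{align}
Each term in the minimum is an approximate upper confidence bound for the cost. Taking the smallest follows the idea of one-sided inference \citep{Donoho}. The estimator uses $O(\log^{3/2}n)$ linear programs, each with $2n^2$ variables and $O(n^4)$ constraints.

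\begin{thm}\label{thm:upper}
Let $p>1$, $n\ge2$, $\sigma>0$, $0\le k\le n^2$ and $w>0$. Let $\mu,\nu$ be any images of equal mass with at most $k$ negative pixels each and $V(\mu,\nu)\le w$. With the notation \eqref{eq:params},
\[
\E\big|\widehat V_*-V(\mu,\nu)\big|\lesssim n\sigma+kh+\Psi .
\]
\end{thm}

The estimator uses neither $k$ nor $w$, and this theorem needs no bound on the $\ell_1$ norms.

\section{Consequences for image comparison}

\subsection{Noise scaling}

Table~\ref{tab:rates} specializes the theorems to $n^2\sigma\le1$. For non-negative images, the optimal estimator improves on the plug-in estimator by a factor of order $n^{1/p}$. Without a restriction on signs, no method gains more than a factor of order $(\log n)^{1/(2p)}$ in the worst case. In the middle row, the error for the cost exceeds the $p$-th power of the error for the discrepancy by a factor of order $\log n$.

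\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Negative pixels & Plug-in, $W_p^\pm$ & Minimax, $W_p^\pm$ & Minimax, $(W_p^\pm)^p$\\
\midrule
$k=0$ & $(n^2\sigma)^{1/p}$ & $(n\sigma)^{1/p}$ & $n\sigma$\\
$k=\lfloor n^c\rfloor$, $1<c<2$ & $(n^2\sigma)^{1/p}$ & $(k\sigma/\sqrt{\log n})^{1/p}$ & $k\sigma\sqrt{\log n}$\\
$k=n^2$ & $(n^2\sigma)^{1/p}$ & $(n^2\sigma/\sqrt{\log n})^{1/p}$ & $n^2\sigma/\sqrt{\log n}$\\
\bottomrule
\end{tabular}
\caption{Orders of the worst-case errors over $\I_k\times\I_k$ for $p>1$ and $n^2\sigma\le1$. Constants in the middle row also depend on $c$.}
\label{tab:rates}
\end{table}

\subsection{Comparison with \texorpdfstring{$L^2$ and $W_1$}{L2 and W1}}

The $L^2$ distance between the pixel densities is $n\|\mu-\nu\|_2$. For arbitrary images it can be estimated with error $O(n^{3/2}\sigma)$ \citep[Theorem~3(ii)]{CCT}. The discrepancy $W_1^\pm$ is a norm of $\mu-\nu$. Its plug-in error is therefore $O(n\sigma\log n)$ for arbitrary images of equal mass, by \citet[Theorem~3.4]{LMM}, when $n$ is a power of two.

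For example, take $\sigma=n^{-7/4}$ and let $n\to\infty$ through powers of two. Both of these errors tend to zero, as does the minimax error for $W_2$ on non-negative images. On $\I_{n^2}$, every estimator of $W_2^\pm$ has worst-case error bounded away from zero. This is consistent with the bounds of Lager et al.: a discrepancy can be small between noisy copies of one image while its value on a clean pair cannot be recovered.

\section{Conclusion and future work}

For $p>1$ and known Gaussian noise on a periodic grid, we have determined the best worst-case accuracy for $W_p^\pm$ and for its $p$-th power on the classes $\I_k$. The largest tolerable noise level falls from order $1/n$ to order $\sqrt{\log n}/n^2$ as the number of negative pixels grows from $n$ to $n^2$.

The images in the moment-matching lower bound change sign at the pixel scale, so smooth or band-limited classes may allow better rates. Unknown $\sigma$ and three-dimensional volumes remain to be treated. Our estimator has large constants and has not been tested numerically, and a practical version would be of interest.

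\section*{Impact statement}
This work is theoretical. Its lower bounds are worst-case statements and do not predict performance on a particular imaging dataset.

\appendix

\section{Proofs}\label{app:proofs}

Throughout, $\varphi$ is the standard normal density and $\TV$ is total variation distance.

\subsection{Proofs of the propositions}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
(i) By Kantorovich duality, it suffices to find an optimal dual pair in $\mathcal F^2$. Taking successive $c$-transforms of any optimal pair gives one with
\[
\phi(x)=\min_y\{\dist(x,y)^p-\psi(y)\},\qquad \psi(y)=\min_x\{\dist(x,y)^p-\phi(x)\}.
\]
The masses are equal, so we may add opposite constants to arrange $\max\phi=0$. Then $0\le\psi\le1$ and $-1\le\phi\le0$. Both functions are $p$-Lipschitz because $\dist\le1$.

Fix $x,v\in G$ and a minimizing $y$ for $\phi(x)$. Represent $v$ and $z=x-y$ by shortest vectors in $\R^2$. In Euclidean norms,
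\[
\phi(x+v)+\phi(x-v)-2\phi(x)\le|z+v|^p+|z-v|^p-2|z|^p .
\]
For $p\le2$, concavity of $t^{p/2}$ bounds the right side by $2(|z|^2+|v|^2)^{p/2}-2|z|^p\le2|v|^p$. For $p\ge2$, it is at most $p(p-1)2^{p-2}|v|^2$, by the Hessian bound on the ball of radius $2$. The same argument applies to $\psi$.

(ii) The function $\D$ is a maximum of linear functions with coefficients $\phi$, $\psi$ and $\phi+\psi$. Here $\phi,\psi\in\mathcal F$ and $\phi(x)+\psi(x)\le0$. All three claims follow.

(iii) For $f\in\mathcal F$, write $f(x)=\sum_j\hat f(j)e^{2\pi i j\cdot x}$, with $j\in\mathbb Z^2\cap(-n/2,n/2]^2$. The second difference $f(\cdot+v)+f(\cdot-v)-2f$ has average zero and is at most $p^22^p|v|^\alpha$. The average of its absolute value is therefore $O(|v|^\alpha)$. Its supremum norm is at most $2p|v|$. Parseval's identity gives
\[
\sum_j\sin^4(\pi j\cdot v)\,|\hat f(j)|^2\lesssim|v|^{1+\alpha}.
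\]
For $J\in\{1,2,4,\dots\}$ with $J\le n/2$, let $\mathcal B_J$ be the set of frequencies with $J\le|j|_\infty<2J$. Put $t=\max(1,\lfloor n/(4J)\rfloor)/n$. Then $t\le1/(2J)$, and $t|j|_\infty\in[1/8,1/2]$ on $\mathcal B_J$. Using $v=(t,0)$ and $v=(0,t)$, we get $\sum_{\mathcal B_J}|\hat f(j)|^2\lesssim J^{-1-\alpha}$. With $\tilde\xi(j)=\sum_x\xi(x)e^{2\pi ij\cdot x}$, Cauchy--Schwarz yields
\[
\|\xi\|_*\lesssim|\tilde\xi(0)|+\sum_JJ^{-(1+\alpha)/2}\Big(\sum_{j\in\mathcal B_J}|\tilde\xi(j)|^2\Big)^{1/2}.
\]
We have $\E|\tilde\xi(j)|^2=\sum_x\Var\xi(x)$ and $|\mathcal B_J|\le16J^2$. Since $\alpha>1$, the dyadic series $\sum_JJ^{(1-\alpha)/2}$ converges. Minkowski's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bridge}]
Since $p>1$, we can fix $r\in(0,1/16)$ such that
\[
g:=(1/4-r)^p-2(1/8+r)^p>0 .
\]
Let $y_0=0$ and $x_0=(\lfloor n/4\rfloor/n,0)$. Let $A$ consist of the pixels within distance $r$ of $(1/8,0)$, and let $R=\{x:|x|\ge1/4\}$. These sets are disjoint. For large $n$ we have $|x_0|\ge1/4-r$, $x_0,y_0\notin A$ and $|A|,|R|\gtrsim n^2$. Choose $\eta\le g/4$ so that $|A|,|R|\ge\eta n^2$.

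Clearly $F(0)\le\rho$. When $b=0$, all mass arriving at $y_0$ travels at least $1/4-r$, so $F(0)\ge\rho(1/4-r)^p$. When $b=\rho$, we can move $\rho\delta_{x_0}$ to $\rho\omega_A$ and $\rho\omega_A$ to $\rho\delta_{y_0}$. Thus $F(\rho)\le2\rho(1/8+r)^p\le F(0)-4\eta\rho$.

By Proposition~\ref{prop:dual}, $F$ is convex and $2$-Lipschitz. For $0\le b_0<b_1\le\eta\rho$, it follows that
\[
\frac{F(b_0)-F(b_1)}{b_1-b_0}\ge\frac{F(b_1)-F(\rho)}{\rho-b_1}\ge\frac{4\eta\rho-2b_1}{\rho}\ge2\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relative}]
Let $S'=S+t(S+T)$ and $T'=T+t(S+T)$. Moving $tS$ to $tT$ and leaving the rest in place shows that $W_p((1+2t)S,S')\le t^{1/p}W_p(S,T)$. The same bound holds for $W_p(T',(1+2t)T)$. By the triangle inequality for non-negative measures,
\[
W_p(S,T)\le W_p\big((1+2t)S,(1+2t)T\big)\le W_p(S',T')+2t^{1/p}W_p(S,T).
\]
Now use $(1-x)_+^p\ge1-px$ with $x=2t^{1/p}$.
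\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
Put $m=6u$ and $D=300$, and define
\[
Q(t)=(t+m)\prod_{i=0}^{m-1}(t-i),\qquad H(t)=\prod_{j=u+1}^{L}\Big(1-\frac{t^2}{(jD)^2}\Big),\qquad P=QH .
\]
The polynomial $P$ has $2L+4u+1$ simple zeros, all in $[-300L,300L]$. Let
\[
\gamma=\sum_{P(z)=0}\frac{P'(-m)}{P'(z)}\,\delta_z .
\]
This is a multiple of a divided difference, so it annihilates polynomials of degree at most $\deg P-2$. This proves (a). Also $\gamma(\{-m\})=1$, and
\[
|Q'(-m)|=\frac{(2m-1)!}{(m-1)!}\le(2m)^m .
\]

\emph{Inner zeros.} For $0\le i<m$ we have $0<H(-m)\le H(i)\le1$ and $|Q'(i)|=(m+i)\,i!\,(m-1-i)!$. Hence $|\gamma(\{i\})|\le\binom{2m-1}{m}\binom{m-1}{i}$. These bounds sum to at most $8^m/4$.

\emph{Outer zeros.} Let $z=\pm jD$ with $u<j\le L$. Then $|Q(z)|\ge(jD/2)^{m+1}$. Moreover,
\[
\prod_{\substack{1\le i\le L\\ i\ne j}}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(L+j)!\,(L-j)!}{2\,(L!)^2}\ge\frac12,
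\qquad
\prod_{i=1}^{u}\Big|1-\frac{j^2}{i^2}\Big|\le\frac{j^{2u}}{(u!)^2}\le\Big(\frac{ej}{u}\Big)^{2u}.
\]
Thus $|H'(z)|\ge(jD)^{-1}(ej/u)^{-2u}$, and
\[
|\gamma(\{z\})|\le2\Big(\frac{4m}{jD}\Big)^m\Big(\frac{ej}{u}\Big)^{2u}=2c_*^u\Big(\frac uj\Big)^{4u},\qquad c_*=e^2(0.08)^6<2\cdot10^{-6}.
\]
Summing over the outer zeros gives
\[
\sum z^2|\gamma(\{z\})|\le4D^2c_*^uu^4\sum_{j>u}j^{-2}\le360000\,u^3c_*^u\le1 .
\]
These zeros satisfy $1+|z|\le z^2$, which proves (b). Finally, $1+m^2\le2^m$ for $m\ge6$, so
\[
2+\int(1+t^2)\diff|\gamma|\le4+2^m(1+8^m/4)\le16^m\le e^{18u}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pixel}]
Write $a=a_\lambda$ and $q=e^{-u}/4$. Let $\clip$ be the projection of $\R$ onto $[-2a,2a]$, and set
\[
\ell(t)=(t+a)_-+2q\clip(t).
\]
This function is $1$-Lipschitz on $\R$ and $2q$-Lipschitz on $[-a,\infty)$.

\emph{The bias.} Let $X$ have a symmetric density and satisfy
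\begin{equation}\label{eq:tail}
\E[X\one_{X>a}]\le qa .
\end{equation}
In particular, $\Prob(X>a)\le q$. We claim that $f(t)=\E[\ell(t+X)-\ell(X)]$ lies between the two bounds in \eqref{eq:pixelbias}. Write $f=f_0-f_0(0)+2qf_1$, where $f_0(t)=\E(t+a+X)_-$ and $f_1(t)=\E\clip(t+X)$.

The function $f_0$ is non-negative and non-increasing, $f_0(0)\le qa$, and $|f_0'|\le q$ on $[0,\infty)$. The function $f_1$ is odd, non-decreasing, $1$-Lipschitz and bounded by $2a$. On $[0,a]$ it satisfies $f_1'\ge\Prob(|X|<a)\ge1/2$. For $t\ge0$, therefore,
\[
-q\min(t,a)\le f_0(t)-f_0(0)\le0,\qquad \tfrac12\min(t,a)\le f_1(t)\le2\min(t,a),
\]
so $0\le f(t)\le e^{-u}\min(t,a)$. For $t<0$, the Lipschitz bound gives $f(t)\le t_-$. Jensen's inequality gives $f_0(t)\ge t_--a$, and hence $f(t)\ge t_--a-5qa\ge t_--2a$. This proves the claim.

\emph{The case $B=0$.} Take $X=Z$ and $g_\lambda=\ell-\E\ell(Z)$. Condition \eqref{eq:tail} holds because $\E[Z\one_{Z>a}]=e^{-2u}/\sqrt{2\pi}$. The Gaussian Poincar\'e inequality gives $\Var g_\lambda(t+Z)\le\E\,\ell'(t+Z)^2$. This is at most $1$ for all $t$, and at most $q+4q^2\le e^{-u}$ for $t\ge0$.

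\emph{The case $B\ge\sqrt u$.} Let $X_0$ have density proportional to $(\sin x/x)^{2u+2}$, and put $X=aX_0/2$. Since $\sin x/x\ge5/6$ on $[-1,1]$,
\[
\E[X_0\one_{X_0>2}]\le\frac12\Big(\frac65\Big)^{2u+2}\int_2^\infty x^{-2u-1}\diff x=\frac{(0.36)^{u+1}}{u}\le2q .
\]
Thus \eqref{eq:tail} holds. The characteristic function of $X_0$ is supported in $[-2u-2,2u+2]$, so the characteristic function $\chi$ of $X$ is supported in $[-B,B]$. Also $|\chi|\le1$ and $|\chi'|\le\E|X|\le2a\le16B$.

Let $\kappa$ be the real function with Fourier transform $\hat\kappa(y)=\chi(y)e^{y^2/2}$. By Cauchy--Schwarz and Plancherel's theorem,
\[
\|\kappa\|_{L^1}\lesssim\|\hat\kappa\|_{L^2}+\|\hat\kappa'\|_{L^2}\lesssim B^{3/2}e^{B^2/2}\lesssim e^{B^2}.
\]
The convolution $\kappa*\varphi$ is the density of $X$. Define
\[
g_0(y)=\int[\ell(y+x)-\ell(x)]\kappa(x)\diff x,\qquad g_\lambda=g_0-\E g_0(Z).
\]
Fubini's theorem gives $\E g_\lambda(t+Z)=f(t)$. The function $g_\lambda$ is $\|\kappa\|_{L^1}$-Lipschitz, which gives the variance bound.
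\end{proof}

\subsection{Proofs of the theorems}

We prove the theorems in reverse order, so that each proof uses only results already established.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By homogeneity, assume $\sigma=1$. We may assume $k\ge1$, since the bound for $k=1$ is already $O(n)$. Write $V=V(\mu,\nu)$, $b_\lambda=\E\widehat b_\lambda$ and $z_\lambda=\D(\mu,\nu,b_\lambda)$.

\emph{Step 1: the bias.} By \eqref{eq:pixelbias} and $\mu_++\nu_+\le S+T$,
\[
\beta-2a_\lambda(\one_{\mu<0}+\one_{\nu<0})\le b_\lambda\le\beta+e^{-u}\min(S+T,\,2a_\lambda).
\]
Propositions~\ref{prop:dual} and~\ref{prop:relative} now give
\[
z_\lambda\le V+8ka_\lambda,\qquad z_\lambda\ge V-4n^2a_\lambda e^{-u},\qquad z_\lambda\ge(1-2pe^{-u/p})V .
\]
Since $u\ge u_0$, we have $2pe^{-u/p}\le1/2$. The last inequality therefore implies $V\le(1+4pe^{-u/p})z_\lambda$. The function $U_\lambda$ is non-decreasing and $2$-Lipschitz, so
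\begin{equation}\label{eq:sandwich}
V\le U_\lambda(z_\lambda)\le V+d_\lambda,\qquad
d_\lambda:=16ka_\lambda+\min\big\{4pe^{-u/p}w,\ 4n^2a_\lambda e^{-u}\big\}.
\end{equation}

\emph{Step 2: the fluctuations.} Put $\xi_0=\|\zeta\|_*+\|\zeta'\|_*$ and $\xi_\lambda=\|\widehat b_\lambda-b_\lambda\|_*$. Then
\[
\big|U_\lambda\big(\D(Y,Y',\widehat b_\lambda)\big)-U_\lambda(z_\lambda)\big|\le2\xi_0+4\xi_\lambda .
\]
By Propositions~\ref{prop:dual}(iii) and~\ref{prop:pixel}, we have $\E\xi_0\lesssim n$ and
\[
\E\xi_\lambda^2\lesssim n^2e^{-u}+k\quad\text{if }B=0,\qquad \E\xi_\lambda^2\lesssim n^2e^{2B^2}\quad\text{if }B\ge1 .
\]
The first inequality in \eqref{eq:sandwich} gives
\[
(V-\widehat V_*)_+\le2\xi_0+\sum_{\lambda\in\mathcal L}\big(4\xi_\lambda-ne^{3B^2}\big)_+ .
\]
Each $B\ge1$ occurs in at most $B^2$ indices. Using $(x-y)_+\le x^2/y$ for $x\ge0$ and $y>0$, we obtain
\[
\E(V-\widehat V_*)_+\lesssim n+\frac{u_1k}{n}+n\sum_{B\ge1}B^2e^{-B^2}\lesssim n+kh .
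\]
The last step uses $u_1\lesssim\log(e+n)$ and $h\ge(\log(e+n))^{-1/2}$. The second inequality in \eqref{eq:sandwich} gives, for every $\lambda\in\mathcal L$,
\begin{equation}\label{eq:oracle}
\E(\widehat V_*-V)_+\lesssim d_\lambda+ne^{3B^2}.
\end{equation}

\emph{Step 3: a good index.} Let $J=\log(e+M/(kh))$ and $u=u_0+\lceil pJ\rceil$. Then $u\le u_1$, $J\le u\lesssim J$, and $e^{-u}\le e^{-u/p}\le kh/M$. In the minimum defining $d_\lambda$, use the first term if $M=w$ and the second if $M=n^2h$. This gives $d_\lambda\lesssim k(a_\lambda+h)$.

If $u\ge\Lambda/16$, take $B=0$. Then $a_\lambda=2\sqrt u\le8uh$, and \eqref{eq:oracle} is $O(n+khJ)$.

If $u<\Lambda/16$, then $\Lambda>16$, and we take $B=\lceil\sqrt\Lambda/4\rceil$. Now $u\le B^2\le\Lambda/4$, so $\lambda\in\mathcal L$, and $a_\lambda\le32uh$. Furthermore,
\[
M\ge h\min(w,n^2)=hn(e^\Lambda-e)\ge\tfrac12hne^\Lambda .
\]
Since $J<\Lambda/16$, it follows that
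\[
kh\ge Me^{-J}\ge\tfrac12n\Lambda^{-1/2}e^{15\Lambda/16}\gtrsim ne^{3\Lambda/4}\ge ne^{3B^2}.
\]
Hence \eqref{eq:oracle} is again $O(n+khJ)$. The proof ends with $khJ\le kh+\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
The inequalities $(\log2)\min(1,x)\le\log(1+x)\le\min(x,\sqrt x)$ give
\begin{equation}\label{eq:psi}
(\log2)\min(kh,M)\le\Psi\le\min\big(M,\sqrt{khM}\big).
\end{equation}

\medskip\noindent\textbf{Upper bound.}
If $w\le\max(n\sigma,kh)$, use the estimator $0$. Its error is at most $w$, which is $O(\min(w,n\sigma)+\Psi)$ by \eqref{eq:psi}. Otherwise $w>n\sigma$ and $M\ge kh$. Then $kh\lesssim\Psi$, and Theorem~\ref{thm:upper} applies.

\medskip\noindent\textbf{Lower bound of order $\min(w,n\sigma)$.}
We use the standard inequality
\begin{equation}\label{eq:gausstv}
\TV\big(\mathcal N(v,\sigma^2I),\mathcal N(v',\sigma^2I)\big)\le\|v-v'\|_2/(2\sigma).
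\end{equation}
Let $R_0=\{x\in G:x_1\in[0,1/8]\}$ and $R_1=R_0+(\lfloor n/2\rfloor/n,0)$. These sets have at least $n^2/8$ pixels each and are at distance at least $1/5$. Put $\nu=\omega_{R_0}$ and $t=\min(w,n\sigma)/4$. Compare $\mu=\nu$ with $\mu=(1-t)\omega_{R_0}+t\omega_{R_1}$. The first cost is zero and the second lies in $[5^{-p}t,t]$. By \eqref{eq:gausstv}, the two laws of the data are at distance at most $2t/(n\sigma)\le1/2$. Under one of them, any estimator errs by at least $5^{-p}t/2$ with probability at least $1/4$.

\medskip\noindent\textbf{Lower bound of order $\Psi$.}
Since $\Psi\le w$, the preceding bound suffices unless
\begin{equation}\label{eq:large}
\Psi\ge C_0n\sigma ,
\end{equation}
where $C_0=C_0(p)\ge\max(1,n_0)$ is a large constant chosen below. Assume \eqref{eq:large}. By \eqref{eq:psi}, $\Psi\le M\le n^2\sigma$, so $n\ge C_0$. Take $\eta,A,R,x_0,y_0$ from Proposition~\ref{prop:bridge}.

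\emph{Step 1: parameters.} Set
\[
N=\frac Mh,\quad k'=\min(k,N),\quad u=1+\Big\lfloor\frac{\log(N/k')}{18}\Big\rfloor,\quad L=\lceil\Lambda\rceil,\quad\tau=\frac{\sigma}{1000\sqrt L}.
\]
Then $N\le n^2$ and $h/1500\le\tau\le h$. The definition of $\Lambda$ gives
\begin{equation}\label{eq:N}
N/n\le\sqrt\Lambda\,\min\{n,w/(n\sigma)\}\le e^{2\Lambda}.
\end{equation}
By \eqref{eq:psi} and \eqref{eq:large}, $n\sigma\le h\sqrt{kN}$, so $kN\ge n^2$. Hence $N/k\le(N/n)^2\le e^{4\Lambda}$, and therefore $u\le L$. We also have
\begin{equation}\label{eq:u}
k'e^{18u}\le e^{18}N,\qquad\Psi\le19k'hu .
\end{equation}
For the second inequality, use $\Psi\le M$ if $k\ge N$, and $\log(1+N/k)\le\log2+18u$ otherwise.

\emph{Step 2: two priors.} Let $\gamma$ be given by Proposition~\ref{prop:moments}, and put $\gamma_1=\gamma_++\delta_1$ and $\gamma_0=\gamma_-+\delta_1$. By (a), these measures have the same mass $\Gamma$ and the same first moment. By (b), this moment is non-negative, and each measure gives mass at most $2$ to $(-\infty,0)$. By (c), $\int(1+t^2)\diff\gamma_i\le e^{18u}$. Set
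\[
c=\eta/100,\qquad q=ce^{-18}k'/|A|,\qquad\pi_i=q\gamma_i+(1-q\Gamma)\delta_0 .
\]
By \eqref{eq:u}, $qe^{18u}\le cN/|A|\le1/100$. Thus $\pi_0,\pi_1$ are probability measures, each with mass at least $1/2$ at zero.

Under hypothesis $i\in\{0,1\}$, let $\theta(x)/\tau$, $x\in A$, be independent with law $\pi_i$, and let $\theta=0$ outside $A$. Under either hypothesis,
\begin{equation}\label{eq:theta}
\E\#\{\theta<0\}\le ck,\qquad\E\|\theta\|_1\le cN\tau\le cw,\qquad\E\|\theta\|_2^2\le cN\tau^2\le cn^2\sigma^2 .
\end{equation}
Let $\Theta=\sum_x\theta(x)$. Its mean $m\in[0,cw]$ is the same under both hypotheses. Let $b_i=\E_i\sum_x\theta(x)_+\le cw$. Since $\int t\diff\gamma=0$, property (b) and \eqref{eq:u} give
\begin{equation}\label{eq:gap}
b_1-b_0=|A|q\tau\int t_-\diff\gamma\ge|A|q\tau(6u-1)\gtrsim\Psi .
\end{equation}

\emph{Step 3: the images.} Put $\rho=w/4$ and $s=1-\rho-m\ge0$, and define
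\[
\mu=\rho\delta_{x_0}+(1-\rho-\Theta)\omega_R+\theta,\qquad\nu=\rho\delta_{y_0}+s\omega_R+m\omega_A .
\]
Both have unit mass, and $\nu\in\I_0$ is fixed. Let $\mathcal E$ be the event that $\#\{\theta<0\}\le k$ and $\|\theta\|_1\le w/4$. By \eqref{eq:theta} and Markov's inequality, it fails with probability at most $5c\le1/20$. On $\mathcal E$ the coefficient of $\omega_R$ in $\mu$ is non-negative. Hence $\mu_-=\theta_-$ and $\|\mu\|_1=1+2\|\theta_-\|_1\le2$, so $\mu\in\I_k$. On the same event, \eqref{eq:trivial} gives
\[
V(\mu,\nu)=\D(\mu,\nu,\theta_-)\le\rho+\|\theta\|_1+m\le w .
\]

\emph{Step 4: the costs are separated.} We have $\E_i\mu=\rho\delta_{x_0}+s\omega_R+m\omega_A$ and $\E_i\theta_-=(b_i-m)\omega_A$. Therefore $\D(\E_i\mu,\nu,\E_i\theta_-)=F(b_i)$, with $F$ as in Proposition~\ref{prop:bridge}. Since $b_0\le b_1\le cw\le\eta\rho$, that proposition and \eqref{eq:gap} give
\[
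\Delta:=F(b_0)-F(b_1)\gtrsim\Psi .
\]
Also $\|\mu-\E_i\mu\|_*\le\|\theta-\E_i\theta\|_*+|\Theta-m|$. Proposition~\ref{prop:dual} and \eqref{eq:theta} then yield
\[
\E_i\big|\D(\mu,\nu,\theta_-)-F(b_i)\big|\lesssim n\sigma .
\]
The constants in the last two displays do not depend on $C_0$. By \eqref{eq:large} and Markov's inequality, we can choose $C_0$ so that this deviation exceeds $\Delta/4$ with probability at most $1/20$. Under hypothesis $i$, with probability at least $9/10$, the event $\mathcal E$ then holds and $|V(\mu,\nu)-F(b_i)|\le\Delta/4$.

\emph{Step 5: the data are close.} The observation $Y'$ is independent of $Y$ and has the same law under both hypotheses. Let $P_i$ be the law of $Y$ under hypothesis $i$. Let $\widetilde P_i$ be its law when the coefficient $1-\rho-\Theta$ is replaced by $s$. Conditioning on $\theta$ and using \eqref{eq:gausstv} and \eqref{eq:theta}, we get
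\[
\TV(P_i,\widetilde P_i)\le\frac{\E_i|\Theta-m|}{2\sigma\sqrt{|R|}}\le\frac12\sqrt{c/\eta}=\frac1{20}.
\]
The laws $\widetilde P_0,\widetilde P_1$ are products that differ only on $A$. For $x\in A$, the variable $Y(x)/\sigma$ has density $\varphi_i(y)=\int\varphi(y-\tau t/\sigma)\diff\pi_i(t)$, and $\varphi_0\ge\varphi/2$. Recall that $\int\varphi(y-v)\varphi(y-v')/\varphi(y)\diff y=e^{vv'}$. Expanding the exponential and using (a), we obtain
\[
\chi^2:=\int\frac{(\varphi_1-\varphi_0)^2}{\varphi_0}
\le2q^2\sum_{j>2L}\frac1{j!}\Big(\int\Big(\frac{\tau t}{\sigma}\Big)^j\diff\gamma\Big)^2
\le2(qe^{18u})^2\sum_{j>2L}\frac{(0.09L)^j}{j!}.
\]
For $j>2L$ we have $(0.09L)^j/j!\le(0.045e)^j\le e^{-2j}$, so the last sum is at most $e^{-4L}$. By \eqref{eq:N},
\[
|A|\chi^2\le\frac{2c^2N^2e^{-4L}}{|A|}\le\frac{2c^2}{\eta}.
\]
Relative entropy is additive over products and is at most the $\chi^2$ divergence. Pinsker's inequality thus gives $\TV(\widetilde P_0,\widetilde P_1)\le c/\sqrt\eta\le1/100$. In particular, $\TV(P_0,P_1)\le1/2$.

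\emph{Step 6: conclusion.} Given an estimator $\widehat V$, choose the hypothesis $i$ for which $F(b_i)$ is closer to $\widehat V$. By Step~5, this test errs with probability at least $1/4$ under one of the hypotheses. Under that hypothesis, Step~4 shows that with probability at least $1/4-1/10$, the event $\mathcal E$ holds and $|\widehat V-V(\mu,\nu)|\ge\Delta/4$. On $\mathcal E$ the pair belongs to the class in the theorem. The worst-case error is therefore at least $\Delta/32\gtrsim\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Write $V=V(\mu,\nu)$ and apply Theorem~\ref{thm:upper} with $w=\max(r_k,V)$. Both $n$ and $r_k/(n\sigma)$ are $\gtrsim\sqrt{k/n}$. Hence $\Lambda\gtrsim\log(e+k/n)$ and $kh\lesssim r_k$. Since $\log(1+x)\lesssim x^{1-1/p}$, we also have $\Psi\lesssim(kh)^{1/p}w^{1-1/p}$. Thus
\[
\E|\widehat V_*-V|\lesssim r_k^{1/p}w^{1-1/p}.
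\]
If $w=V$, use $|\widehat V_*^{1/p}-V^{1/p}|\le|\widehat V_*-V|/V^{1-1/p}$. If $w=r_k$, use $|\widehat V_*^{1/p}-V^{1/p}|\le|\widehat V_*-V|^{1/p}$ and Jensen's inequality. In both cases the expected error is $O(r_k^{1/p})$. Since $V\le2$ on $\I_k\times\I_k$, the estimator $\widehat W=\min(\widehat V_*,2)^{1/p}$ has error $O(\min(1,r_k)^{1/p})$.

\emph{Lower bound.} Take $w=\min(1,r_k)$. We claim that $\min(w,n\sigma)+\Psi\gtrsim w$. This is clear if $w\le2n\sigma$. Otherwise $r_k>2n\sigma$, so
\[
w\le r_k\le\frac{2k\sigma}{\sqrt{\log(e+k/n)}} .
\]
Then $\Lambda\le\log(e+2k/n)\le2\log(e+k/n)$, which gives $kh\ge w/3$ and $M\ge w/3$. The claim follows from \eqref{eq:psi}.

Given any $\widehat W$, let $\widehat V$ be the $p$-th power of its projection onto $[0,w^{1/p}]$. On pairs with $V\le w$,
\[
|\widehat V-V|\le pw^{1-1/p}\,|\widehat W-V^{1/p}|.
\]
By Theorem~\ref{thm:cost}, the worst-case error of $\widehat W$ is $\gtrsim w^{1/p}$, even with a fixed $\nu\in\I_0$.
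\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plugin}]
By Proposition~\ref{prop:dual},
\[
|V(\mu_\varepsilon,\nu_\varepsilon)-V(\mu,\nu)|\le3\|\varepsilon\|_1+3\|\varepsilon'\|_1 .
\]
The right side has expectation $O(n^2\sigma)$. The upper bound follows from $|x^{1/p}-y^{1/p}|\le|x-y|^{1/p}$ and Jensen's inequality.

Suppose that $n\ge C_1\ge n_0$ and $n\sigma\le1/C_1$, so that $n\sigma\le\min(1,n^2\sigma)/C_1$. In Proposition~\ref{prop:bridge}, take
\[
\rho=\min\big(1,|A|\sigma/\sqrt{2\pi}\big)\asymp\min(1,n^2\sigma),\qquad s=1-\rho ,
\]
and let $\mu=\rho\delta_{x_0}+s\omega_R$ and $\nu=\rho\delta_{y_0}+s\omega_R$. Then $V(\mu,\nu)=F(0)$. Since $\mu$ vanishes on $A$, monotonicity of $\D$ gives
\[
V(\mu_\varepsilon,\nu_\varepsilon)\le\D(\mu+\varepsilon,\ \nu+\varepsilon',\ \varepsilon_-\one_A).
\]
Replacing $\varepsilon,\varepsilon'$ by $\zeta,\zeta'$ changes the right side by $O(n\sigma)$ in expectation, because $n^2\E|\bar\zeta|\le n\sigma$. By Proposition~\ref{prop:dual}, replacing the three arguments by their means costs another $O(n\sigma)$. Since $\E[\zeta_-\one_A]\ge\rho\omega_A$, we obtain, for large $C_1$,
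\[
\E V(\mu_\varepsilon,\nu_\varepsilon)\le F(\rho)+O(n\sigma)\le F(0)-2\eta\rho .
\]
Jensen's inequality, concavity and $F(0)\le\rho$ now give
\[
\E W_p^\pm(\mu_\varepsilon,\nu_\varepsilon)\le\big(F(0)-2\eta\rho\big)^{1/p}\le W_p(\mu,\nu)-\frac{2\eta}{p}\rho^{1/p}.
\]
This proves the second assertion, and the lower bound in this range. If $n<C_1$ or $n\sigma>1/C_1$, then $\min(1,n^2\sigma)\le C_1\min(1,n\sigma)$, and the lower bound follows from Theorem~\ref{thm:main} with $k=0$.
\end{proof}

\end{document}
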